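# HOW MUCH CAN CONTINUATION RESAMPLING PREDICT ABOUT A TREE OF SHARED PREFIXES?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Resampling continuations of stored prefixes determines the coverage of every allocation that branches at one position. Search methods branch at many positions, and we ask how far the measurement extends to them. We fix one question and a matched generation policy, and we allow $r$ nested rounds of resampling with unlimited samples, observing only correctness. In the worst case over policies, these data determine the coverage of a balanced tree with $N$ leaves up to a factor $N^{\alpha_r+o(1)}$. We prove that **$\alpha_1=1/2$, $\alpha_2=1/4$, and $1/(f_{r+3}-1)\le\alpha_r\le 1/(3\varphi^{r-1}-1)$ for every fixed $r\geq1$**, where $f_k$ is the $k$th Fibonacci number and $\varphi$ is the golden ratio. The two bounds differ by less than 2.5%. The lower bound persists at an equal budget of generated tokens. For infinitely many lengths $T$, we construct two policies whose conditional success probabilities have the same joint law. On one, a tree saves a factor of order $\sqrt T/\log^2T$ in tokens over independent sampling. On the other, no preset tree exceeds the union bound for independent sampling by more than one percent.

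## 1 INTRODUCTION

Candidates that share a sampled prefix are cheaper than independent candidates, and their outcomes are correlated. Anonymous (2027) weigh these two effects for preset allocations that branch at one position $m$. They show that independent sampling is at least as good as all such allocations exactly when $\rho(m)$, the share of success variance explained by the prefix, is at least $s(m)$, its share of generation. Their measurement is **continuation resampling**, which samples a source path and continues its prefixes many times. With enough samples it reveals the law of the path $(V_0,V_1,\dots)$ of conditional success probabilities, and hence the coverage of every single-level allocation.

Their criterion leaves out trees with several branching levels, which are used in search and in reinforcement learning (Yao et al., 2023; Hou et al., 2025). An extension could use higher moments of $V_m$, or its joint law across positions. It could also resample the continuations themselves. We ask: **how accurately can any statistic of $r$ nested rounds of resampling predict the coverage of a tree?**

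Nested conditional expectations are known to form a strict hierarchy (Hoover & Keisler, 1984). We measure how much each level of that hierarchy leaves undetermined, and Appendix C relates this to earlier work. For a single question, with experiments that observe only correctness, we find:

- **One round determines coverage within a factor $2\sqrt N$, and the exponent is optimal.** An explicit statistic of the path $(V_m)$ achieves this factor for every balanced tree with $N$ leaves. No statistic improves it by more than $O(\log^2N)$ (Sections 3 and 4).
- **A fixed number of rounds cannot tell whether a tree gives large savings.** Two policies can agree in every $r$-round experiment, although a tree saves a polynomial factor in tokens on one and no preset tree gains appreciably at that budget on the other (Section 4).
- **The exponent decays at the golden rate.** For balanced trees, reducing the undetermined factor to $N^{\varepsilon}$ takes $\log_\varphi(1/\varepsilon)+O(1)$ rounds. We find the exponent exactly for one and two rounds, and within 2.5% for every larger fixed number (Section 5).

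## 2 Rounds of Resampling

**Policies and trees.** Fix a question. A policy $\pi$ generates $T$ tokens from a finite vocabulary, with shorter answers padded, and the tokens determine an outcome $Z\in\{0,1\}$. Let $\mathcal F_m$ contain the first $m$ tokens, let $V_m=\Pr(Z=1\mid\mathcal F_m)$, and let $\mu=V_0$. Generation is matched: a continuation is drawn from the conditional law of $\pi$ given its prefix.

A **balanced tree** has widths $1=N_0,N_1,\dots,N_T=N$, each dividing the next. Every node at position $m$ draws $N_{m+1}/N_m$ next tokens independently. This includes the allocations $G\times b$ of Anonymous (2027) and their multi-level versions $G\times b_1\times\dots\times b_d$. The **coverage** $C_\pi$ is the probability that some leaf is correct.

**Experiments.** A candidate sampled from the question has round $0$. A continuation of any prefix of a round-$i$ candidate has round $i+1$. An **$r$-round experiment** draws any number of candidates of rounds at most $r$, possibly adaptively, and observes their outcomes. Continuation resampling is the case $r=1$.

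**Records.** Define the records $R^j$ of a candidate by

$$R^0=Z,\qquad X^{j+1}_m=\operatorname{Law}(R^j\mid\mathcal F_m),\qquad R^{j+1}=\big(R^j,X^{j+1}_0,\dots,X^{j+1}_T\big). \tag{1}$$

Thus $R^1$ carries the same information as $(V_0,\dots,V_T)$. These are the iterated prediction processes of the outcome (Hoover & Keisler, 1984; Bonnier et al., 2020). Two policies of the same length are **$r$-equivalent** if $R^r$ has the same law under both.

**Proposition 1** (what resampling sees)**.** *Two policies are $r$-equivalent if and only if every $r$-round experiment has the same distribution under both.*

**The exponent.** Let $\Delta_r(N)$ be the supremum of $C_\pi/C_{\pi'}$ over $r$-equivalent policies with $\mu>0$ and balanced trees with at most $N$ leaves. The best prediction from exact $r$-round data is an interval whose endpoints differ by this factor in the worst case. We study

$$\alpha_r=\limsup_{N\to\infty}\frac{\log\Delta_r(N)}{\log N}. \tag{2}$$

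Throughout, $f_1=f_2=1$, $f_{k+2}=f_{k+1}+f_k$, and $\varphi=(1+\sqrt5)/2$.

## 3 What One Round Predicts

**Theorem 1** (a one-round predictor)**.** *For a balanced tree with $N$ leaves, let $\tau$ be the first position with $V_\tau\ge N^{-1/2}$, and let $U=\mathbb E[\min(N_\tau,NV_\tau);\,\tau<\infty]$. Then*

$$\frac{U}{2\sqrt N}\le C_\pi\le U .$$

The statistic $U$ depends only on the tree and the law of $(V_m)$, so $\Delta_1(N)\le2\sqrt N$. The upper bound is a union bound over the nodes where $V$ first reaches the threshold. For the lower bound, these nodes cannot cluster too heavily, because all their ancestors have small success probability (Appendix A).

## 4 Policies That Resampling Cannot Separate

**Construction.** Fix integers $r,a\ge1$. Divide the positions into consecutive blocks numbered $r,r-1,\dots,0$, where block $j$ has length $\ell_j=f_{r+1-j}\,a$. The lengths are $a,a,2a,3a,5a,\dots$, and they sum to $\ell=(f_{r+3}-1)a$. Each position carries an independent fair bit. The answer is correct when block $0$ consists of ones.

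Under $\pi$, each token shows the bit at its position. If this is the first zero of a block $j\ge1$, the token also shows all of block $j-1$. The policy $\pi'$ is the same, except that its first token also shows all of block $r$.

**Theorem 2** (Fibonacci lower bound)**.** *The policies $\pi$ and $\pi'$ are $r$-equivalent. On the binary tree with $N=2^\ell$ leaves,*

$$C_\pi\ge\frac{2}{\ell+2},\qquad C_{\pi'}\le(\ell+2)\,2^{-a}.$$

*Hence $\alpha_r\ge1/(f_{r+3}-1)$.*

Block $j$ controls only when block $j-1$ becomes known, so each round of resampling reaches back one block. The tree detects the difference at once. Under $\pi$ it draws fresh bits quickly enough to keep a path of ones alive. Under $\pi'$ the first token fixes block $r$, whose first zero fixes the next block, and so on. The Fibonacci lengths ensure that each block is fixed while the tree is still too narrow to draw it as all ones.

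**Equal budgets.** Filler tokens make the binary tree cheap. We say that a tree has budget $k$ if it generates $kT$ tokens, the cost of $k$ independent candidates.

**Corollary 1** (equal budgets)**.** *Let $r,a\ge1$ and $0<\varepsilon\le1$ with $2^a\ge2/\varepsilon$, and let $\ell=(f_{r+3}-1)a$. There are $r$-equivalent policies $\pi,\pi'$ whose candidates all have length $T=2^\ell-1$, with $\mu\le3\cdot2^{-a}/\varepsilon$, such that:*

1. *under $\pi$, a balanced tree of budget at most $\ell+1$ has coverage at least $2/(\ell+2)$;*
2. *under $\pi'$, every preset tree of budget $k$, balanced or not, has coverage at most $(1+\varepsilon)k\mu$.*

At expected budget $k$, independent sampling has coverage between $1-e^{-k\mu}$ and $k\mu$. Under $\pi'$ it is therefore within a factor $1+O(\varepsilon)$ of every preset tree whenever $k\mu\le\varepsilon$. Under $\pi$ it needs $\Omega(\varepsilon2^a/\ell^2)$ times the tokens of the tree to match its coverage. For $r=1$ this factor is $\Omega(\varepsilon\sqrt T/\log^2T)$.

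The two policies nevertheless have the same $\rho(m)$, the same $s(m)$, and the same coverage under every single-level allocation. In particular, under $\pi$ a tree pays polynomially while no single-level allocation exceeds $(1+\varepsilon)k\mu$.

## 5 What Further Rounds Recover

Put $\gamma_2=5$, and $\gamma_r=3\varphi^{r-1}$ for $r\ne2$.

**Theorem 3** (golden upper bound)**.** *For every $r\ge1$ and $\varepsilon>0$ there is a constant $K_{r,\varepsilon}$ such that any two $r$-equivalent policies satisfy*

$$C_\pi\le K_{r,\varepsilon}\,N^{1/(\gamma_r-1)+\varepsilon}\,C_{\pi'}$$

*on every balanced tree with $N$ leaves. The constant does not depend on the length or the vocabulary. Hence $\alpha_r\le1/(\gamma_r-1)$.*

Table 1: Bounds on $\alpha_r$. By Binet's formula, their ratio is below $1.025$ for every $r$.

| Rounds $r$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Lower bound (Theorem 2) | 1/2 | 1/4 | 1/7 | 1/12 | 1/20 |
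| Upper bound (Theorem 3) | 1/2 | 1/4 | 1/6.85 | 1/11.70 | 1/19.56 |

**Outline.** The proof is in Appendix B. It first replaces coverage by the price of stopping every correct candidate, where stopping costs about the current width of the tree. A cheap stopping rule for $\pi'$ cannot be run under $\pi$. Its conditional probabilities given the records can, however, and they define fair bets at $r+1$ levels. We stop a candidate of $\pi$ when some combination of these bets has won too much.

If a correct candidate escapes this rule, its winnings at each level force further winnings at the next. An inequality for skew Young diagrams shows that a quadratic measure of the winnings grows by a factor $\varphi^2$ per level, up to a lower-order term. The total then exceeds what the rule allows.

**Scope.** Theorem 3 concerns identification from unlimited data. It gives no sample bound, and its constant is large. The policies of Section 4 are worst cases, and we do not claim that language models resemble them. An observer who reads the tokens can tell them apart. So can one who runs the tree itself, which takes up to $\log_2N$ rounds.

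## 6 Conclusion

Continuation resampling settles single-level sharing, but in the worst case it leaves the coverage of a balanced tree undetermined by a factor $N^{1/2+o(1)}$. Refining the statistic $\rho$ cannot remove this factor. Further rounds reduce the exponent as $\Theta(\varphi^{-r})$, and no fixed number brings it to zero. We have not determined whether $\alpha_r=1/(f_{r+3}-1)$ exactly for $r\ge3$.

## References

Anonymous. When does sharing a sampled reasoning prefix pay off? Under review at *ICLR*, 2027.

Patric Bonnier, Chong Liu, and Harald Oberhauser. Adapted topologies and higher rank signatures. *arXiv:2005.08897*, 2020.

Yilun Chen and David A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. *arXiv:1807.02227*, 2018.

Douglas N. Hoover and H. Jerome Keisler. Adapted probability distributions. *Transactions of the American Mathematical Society*, 286, 1984.

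Blanka Horvath, Maud Lemercier, Chong Liu, Terry Lyons, and Cristopher Salvi. Optimal stopping via distribution regression: a higher rank signature approach. *arXiv:2304.01479*, 2023.

Zhenyu Hou, Ziniu Hu, Yujiang Li, Rui Lu, Jie Tang, and Yuxiao Dong. TreeRL: LLM reinforcement learning with on-policy tree search. In *ACL*, 2025.

Fabian Kuhn, Thomas Moscibroda, and Roger Wattenhofer. Local computation: Lower and upper bounds. *Journal of the ACM*, 63, 2016.

Russell Lyons. Random walks, capacity and percolation on trees. *Annals of Probability*, 20, 1992.

Robin Pemantle and Yuval Peres. Domination between trees and application to an explosion problem. *Annals of Probability*, 22, 1994.

Pranav Singh and Prashant Singh. What fixed-rollout pass@k evaluations can identify. *arXiv:2609.09245*, 2026.

Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

Shunyu Yao, Dian Yu, Jeffrey Zhao, Izhak Shafran, Thomas L. Griffiths, Yuan Cao, and Karthik Narasimhan. Tree of thoughts: Deliberate problem solving with large language models. In *NeurIPS*, 2023.

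Youngjun Yu, Sanghwan Jang, and Hwanjo Yu. Difficulty-adaptive tree-structured policy optimization for expanding reasoning coverage in RLVR. *arXiv:2609.08650*, 2026.

## A PROOFS FOR SECTIONS 2 TO 4

**Standing assumptions.** A policy has finitely many candidates, and we consider only prefixes of positive probability. The prefix at any fixed node of a preset tree has the law of a sampled prefix.

*Proof of Proposition 1.* Sample infinitely many round-$0$ candidates. Give each candidate of round below $r$ infinitely many continuations at each position. We claim that the outcomes of a candidate and of its first $j$ generations of descendants have two properties. Their law given the candidate is a function of its record $R^j$, the same function for every policy. They also determine $R^j$ almost surely.

Both properties hold for $j=0$. The continuations at position $m$ have independent records $R^j$ with law $X^{j+1}_m$. This gives the first property for $j+1$, and the law of large numbers gives the second.

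So the law of the whole array of outcomes and the law of $R^r$ determine each other. Every experiment can be run by reading entries of the array, and every finite part of the array is an experiment. □

*Proof of Theorem 1.* Put $\theta=N^{-1/2}$. Call a node a *crossing* if $V$ first reaches $\theta$ there. A crossing at position $m$ with value $V$ has $N/N_m$ leaves. Given its prefix, it has a correct leaf with probability between $V$ and $\kappa=\min(1,NV/N_m)$. Every correct leaf lies at or below a crossing, and $U$ is the expected sum of $\kappa$ over crossings. Thus $C_\pi\le U$.

Since $\theta\kappa\le V$, we can independently thin the crossings that have a correct leaf, so that each crossing is *marked* with probability $\theta\kappa$ given its prefix. The number $X$ of marks has mean $\theta U$.

Condition on a given node being marked, and on its prefix. All other marks lie in side subtrees attached to its proper ancestors, where $V<\theta$. Given the ancestor's prefix, such a subtree is independent of the conditioning. If it has $k$ leaves, its expected number of marks is at most $\theta$ times its expected number of correct leaves, hence at most $\theta^2k$. Therefore $\mathbb EX^2\le(1+\theta^2N)\mathbb EX=2\,\mathbb EX$. By Cauchy–Schwarz, $C_\pi\ge\Pr(X>0)\ge\theta U/2$. □

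*Proof of Theorem 2.* Let $\tau_j$ be the position of the first zero in block $j$, or $\infty$ if there is none.

*Equivalence.* We show by induction on $j\le r$ that $R^j$ is the same function of blocks $0,\dots,j$ under both policies. This holds for $j=0$. Suppose it holds for some $j<r$. Given $\mathcal F_m$, the bits not yet shown are independent and fair, because the tokens depend only on bits that have been shown. Which bits of blocks $0,\dots,j$ have been shown is determined by $m$ and $\tau_1,\dots,\tau_{j+1}$, in the same way under both policies. So $X^{j+1}_m$ is the same function of blocks $0,\dots,j+1$ under both, which completes the induction.

*Coverage under $\pi$.* A path of ones shows no bit early, so its children draw independent fair bits. The number of leaves whose bits are all ones is therefore generation $\ell$ of a branching process with $\mathrm{Binomial}(2,1/2)$ offspring. It has mean $1$ and second moment $1+\ell/2$. These leaves are correct, so $C_\pi\ge2/(\ell+2)$.

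*Coverage under $\pi'$.* On a correct candidate, take the largest $j$ with $\tau_j=\infty$. If $j=r$, the first token shows that block $r$ is all ones, which has probability $2^{-a}$. Otherwise $\tau_{j+1}=m$ is finite, and token $m$ shows that block $j$ is all ones. Block $j+1$ is preceded by

$$(f_1+\dots+f_{r-1-j})\,a=\ell_j-a$$

positions. For a given $m$ in that block, the event therefore has probability $2^{-(m-\ell_j+a)}2^{-\ell_j}=2^{-m-a}$, and it is decided by the first $m$ tokens. In any preset tree with $N_m$ nodes at position $m$, a union bound gives

$$C_{\pi'}\le2^{-a}\Big(N_1+\sum_{m=1}^{\ell}N_m2^{-m}\Big). \tag{3}$$

Taking $N_m=2^m$ proves the stated bound. Finally, $2^a=N^{1/(f_{r+3}-1)}$, and we let $a\to\infty$. □

*Proof of Corollary 1.* Follow the $m$th token of the construction by $2^{\ell-m}-1$ filler tokens. Let the first token also show an independent ticket that wins with probability $\delta=2^{1-a}/\varepsilon$. Declare the answer correct if the ticket wins or block $0$ is all ones. Then $\delta\le\mu\le\delta+2^{-a}\le3\cdot2^{-a}/\varepsilon$. The proof of equivalence is unchanged, with the ticket as a further argument of each $R^j$.

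The tree that doubles at each non-filler token generates $\ell2^\ell\le(\ell+1)T$ tokens. Its coverage under $\pi$ is still at least $2/(\ell+2)$.

Now take any preset tree of budget $k$, with $N_m$ nodes at the $m$th non-filler token. Counting tokens gives $N_1T\le kT$ and $\sum_mN_m2^{\ell-m}\le kT$. Adding the ticket to (3) yields

$$C_{\pi'}\le k\delta+2^{1-a}k=(1+\varepsilon)k\delta\le(1+\varepsilon)k\mu .\qquad\square$$

## B PROOF OF THEOREM 3

### B.1 Coverage and cuts

Fix an integer $n\geq1$, put $\lambda=N^{1/n}$, and assume $\lambda\ge2n$. *Stage* $0$ is position $m_0=0$. For $1\le s\le n$, stage $s$ is position $m_s=\max\{m:N_m\le\lambda^s\}$, so $m_n=T$.

A *cut from stage $s$* is a stopping time $\sigma\in\{s,\dots,n,\infty\}$ of the stage prefixes that is finite whenever $Z=1$. Its *price* is $\mathbb E[\lambda^\sigma;\sigma<\infty]$. Let $Y_s(h)$ be the least price conditional on the stage-$s$ prefix $h$, and let $Y=Y_0$.

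**Lemma 1** (cuts)**.** $C_\pi\le Y\le e\lambda(1+\log_2N)\,C_\pi$.

*Proof.* A correct leaf lies at or below a node where the cut stops. The expected number of such nodes is at most the price, which gives the first inequality.

Let $c_m$ be the coverage of the subtree below a node at position $m$, given its prefix. Put $\delta=1/(1+\log_2N)$, and let $\tau$ be the first position with $c_\tau\ge\delta$. It is finite when $Z=1$. With $k=N_{m+1}/N_m$ and $x=\mathbb E[c_{m+1}\mid\mathcal F_m]$, we have $c_m=1-(1-x)^k$. Before $\tau$, this gives $kx\le-\ln(1-c_m)\le c_m/(1-\delta)$, and $kx=c_m$ if $k=1$. At most $\log_2N$ positions have $k>1$, so

$$\delta\,\mathbb E[N_\tau;\tau<\infty]\le\mathbb E[N_\tau c_\tau;\tau<\infty]\le(1-\delta)^{-\log_2N}C_\pi\le e\,C_\pi .$$

The first stage $\sigma$ with $m_\sigma\ge\tau$ is a cut, and $\lambda^\sigma\le\lambda N_\tau$. □

### B.2 An inequality for skew diagrams

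**Lemma 2** (golden inequality)**.** *Let $x_1\le\dots\le x_W$ and $y_1\le\dots\le y_W$ be integers with $x_i\le y_i$. Put*

$$A=\sum_i(y_i-x_i),\qquad P=\#\{i\le k:\ y_i>x_k\},\qquad S=\#\{i<k:\ y_i-x_k>k-i\},$$

*where $P$ and $S$ count pairs $(i,k)$. Then $A+P\ge\varphi^2S$.*

*Proof.* We induct on $W+A$, the case $W=0$ being trivial. Let $d=y_1-x_1$ and $h=\#\{k:x_k=x_1\}$. If $d=0$, index $1$ contributes nothing and we delete it.

If $d\ge1$ and $h\ge\varphi(d-1)$, we also delete index $1$. This lowers $S$ by at most $d-1$. It lowers $A+P$ by at least $d+h\ge\varphi^2(d-1)$.

If $h<\varphi(d-1)$, we raise $x_1,\dots,x_h$ by one, which preserves the hypotheses. This lowers $A$ by $h$ and does not raise $P$. A pair leaves $S$ only if $k\le h$ and $y_i-x_1=k-i+1$. Then $i$ determines $k$, and $i\le h-(d-1)<h/\varphi^2$. So $S$ falls by at most $h/\varphi^2$.

In every case $A+P-\varphi^2S$ does not increase, and it is nonnegative afterwards by induction. □

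### B.3 Saturated words

Consider a word over $\{0,\dots,r+1\}$ that begins with $a\geq1$ letters $r+1$ and contains no other letter $r+1$. Write $\#_i(p,p']$ for the number of letters $i$ at places $p+1,\dots,p'$. A sequence of places $a=p_{r+1}\le p_r\le\dots\le p_j$ has *demands*

$$g_i=a+\sum_{l=i}^{r}\#_l(p_l,p_i],\qquad j\le i\le r+1 .$$

It is a *route to level $j$* if $\#_i(p_{i+1},p_i]\le g_{i+1}$ for $j\le i\le r$. The word is *saturated* if, for every route to a level $j\ge1$, at least $g_j$ letters $j-1$ come after place $p_j$.

**Lemma 3** (length of a saturated word)**.** *A saturated word has length $\Lambda\ge\gamma_ra-c_r$, where $c_r\geq0$ depends only on $r$.*

*Proof.* For $p\le a$, put $\Gamma_j(p)=p$. For $p>a$, let $\Gamma_j(p)$ be the largest $g_j$ among routes with $p_j=p$, or $0$ if there is none. Let $\Phi_j$ be the sum of $\Gamma_j(p)$ over places whose letter is at least $j$. We first prove

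$$\Phi_{j-1}\ge\varphi^2(\Phi_j-\Lambda),\qquad 2\le j\le r. \tag{4}$$

*Step 1: a skew diagram.* Let $p(1)<\dots<p(W)$ be the places with letter at least $j$. Put $d_l=\Gamma_j(p(l))$, so that $d_l\le l$. Let $x_l$ count the letters $j-1$ before $p(l)$. Let $y_i$ be the maximum of $x_i$ and of all $x_l+d_l$ with $d_l>0$ and $l-d_l<i$. These sequences satisfy the hypotheses of Lemma 2. Every pair $(i,l)$ with $l-d_l<i<l$ is counted in $S$, so $S\ge\Phi_j-\Lambda$.

*Step 2: extending routes.* Suppose the places up to and including $p$ hold $k$ letters that are at least $j$, and $u$ letters $j-1$. We claim that

$$d_l>0\ \text{ and }\ u\le x_l+d_l\quad\Longrightarrow\quad\Gamma_{j-1}(p)\ge k-(l-d_l). \tag{5}$$

This is clear for $p\le a$, so let $p>a$. We may replace an index $l<a$ by $a$, since $x_l=l-d_l=0$ for all $l\le a$. Take a route to level $j$ that ends at $p(l)$ with demand $d_l$.

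If $p\ge p(l)$, append $p_{j-1}=p$. The result is a route because $u-x_l\le d_l$, and its last demand is $d_l+k-l$. If $p<p(l)$, replace every $p_i$ by $\min(p_i,p)$ and then append $p$. Each constraint now concerns either an empty interval or a subinterval with the same demand as before. The result is again a route, and its last demand has fallen by at most $l-k$. This proves (5).

*Step 3: counting.* At the place $p(k)$, let $i\le k$ be the least index with $y_i>x_k$, if one exists. Then $y_i=x_l+d_l$ for some $l$ with $d_l>0$ and $l-d_l<i$. By (5), $\Gamma_{j-1}(p(k))\ge k-i+1$. These places therefore contribute at least $P$ to $\Phi_{j-1}$.

At the place of the $u$th letter $j-1$, all indices $i$ with $x_i<u\le y_i$ are at most the corresponding $k$. Applying (5) in the same way to the least of them shows that $\Gamma_{j-1}$ is at least their number. By saturation, no $y_i$ exceeds the total number of letters $j-1$. These places therefore contribute at least $A$. Lemma 2 now gives (4).

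*Step 4: the first and last levels.* By saturation there are at least $a$ letters $r$. Each of the first $a$ ends a route to level $r$ with demand $a$, so $\Phi_r\ge3a^2/2$. Since $\varphi^3=\varphi^2+\varphi$, inequality (4) reads $\Phi_{j-1}-\varphi\Lambda\ge\varphi^2(\Phi_j-\varphi\Lambda)$. Hence

$$\Phi_1\ge\varphi^{2r-2}\big(3a^2/2-\varphi\Lambda\big).$$

Let $M=\max_p\Gamma_1(p)$, and let $W\ge M$ count the letters that are at least $1$. Saturation gives $\Lambda\ge W+M$, so

$$\Phi_1\le\sum_{i\le W}\min(i,M)\le M\Lambda-\tfrac32M^2+\tfrac12M\le\Lambda^2/6+\Lambda/2 .$$

The two displays give $\Lambda^2+(3+6\varphi^{2r-1})\Lambda\ge(3\varphi^{r-1}a)^2$. Completing the square proves the lemma for $r\ne2$.

*Step 5: two rounds.* For $r=2$, let $p$ be the place of the $a$th letter $2$. The route with $p_2=p_1=p$ forces $a$ letters $1$ and $a$ letters $0$ after $p$. If more than $a$ letters $1$ precede $p$, then $\Lambda\ge5a$. Otherwise $p_2=a$, $p_1=p$ is a route with $g_1=2a$. It forces $2a$ letters $0$, and again $\Lambda\ge5a$. □

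### B.4 Twins and bets

Let $\pi,\pi'$ be $r$-equivalent with $\mu>0$, and write $Y'_s$ and $Y'>0$ for least prices under $\pi'$. From here on, subscripts of $\mathcal F$ and $X^j$ denote stages.

For $j\ge1$, let $H^j_v$ list the values of $X^1,\dots,X^j$ at all positions up to stage $v$. Let $H^0_v$ be trivial for $v<n$, let $H^0_n=Z$, and let $R^{-1}$ be trivial. Each $H^j_v$ is $\mathcal F_v$-measurable and is a function of $R^j$. Each $H^j_n$ determines $Z$.

**Twins.** Sample a candidate from $\pi$. It has a *twin* $(j,s)$, of level $j$ and start $s$, for each $0\le j<r$ and $0\le s<n$, and also the twin $(r,0)$. To define it, consider the stage-$s$ prefixes of $\pi'$ whose value of $X^{j+1}_s$ equals that of the candidate. Such prefixes exist by equivalence. Choose one, $h$, that minimizes $Y'_s(h)$, breaking ties by a fixed rule, and call the minimum $L^{j+1}_s$. In particular, $L^{r+1}_0=Y'$.

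Let $Q=\pi'(\cdot\mid h)$. The record $R^j$ has the same law under $Q$ as under $\pi(\cdot\mid\mathcal F_s)$. Let $\sigma$ be a fixed optimal cut from $h$, postponed to $s+1$ if it stops at $s$. For $s\le v\le n$ and $s<t\le v$, define

$$M_v=\mathbb E_Q[\lambda^\sigma;\sigma<\infty\mid H^j_v],\qquad \eta_{t,v}=Q(\sigma=t\mid H^j_v),$$

evaluated at the candidate's own $H^j_v$. These are functions of $X^{j+1}_s$ and $H^j_v$.

The twin *dies* at the first stage $v$ with $\sum_{t<v}\eta_{t,v}>1/2$. It is *alive* at the stages from $s$ up to, but excluding, its death. We have

$$M_s\le\lambda L^{j+1}_s,\qquad \eta_{t,t}\le\lambda^{-t}M_t,\qquad M_v\ge L^j_v/2\ \text{ if } j\ge1\text{ and the twin is alive at }v<n. \tag{6}$$

The first two bounds are immediate. For the third, the event $\{\sigma\ge v\}$ has conditional probability at least $1/2$ given $H^j_v$. On this event $\sigma$ is a cut from stage $v$, at a prefix that has the candidate's value of $X^j_v$.

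**Bets.** A *bet* of twin $(j,s)$ at step $w$ is a ratio $\eta_{t,w+1}/\eta_{t,w}$ with $s<t\le w<n$. Ratios with zero denominator are set to $1$. Under $\pi$,

$$\mathbb E\big[\eta_{t,w+1}/\eta_{t,w}\ \big|\ \mathcal F_s,\,H^j_w,\,R^{j-1}\big]=1. \tag{7}$$

To see this, work under $Q$ with $v\ge t$. For $j\ge1$, the law of $R^{j-1}$ given $\mathcal F_v$ is $X^j_v$, which is part of $H^j_v$. So $R^{j-1}$ is independent of $\{\sigma=t\}$ given $H^j_v$, and this is trivially true for $j=0$. Thus $\eta_{t,v}=Q(\sigma=t\mid H^j_v,R^{j-1})$, which is a martingale in $v$. That statement concerns only the law of $R^j$, so it transfers to $\pi(\cdot\mid\mathcal F_s)$.

**Strategies.** A level-$j$ *plan* is a set of bets of level-$j$ twins at distinct steps, whose starts are nondecreasing in the step. Its *gain* is $\log_\lambda$ of the product of its bets.

A *strategy* consists of stages $0=s_r\le s_{r-1}\le\dots\le s_{-1}\le n$ and one plan per level. The level-$i$ plan must use starts at least $s_i$ and steps at least $s_{i-1}$. The *wealth* of the strategy is the product of all its bets and of the factors

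$$M^{(i,s_i)}_{s_{i-1}}\big/M^{(i,s_i)}_{s_i},\qquad 0\le i\le r,\quad s_i<s_{i-1}, \tag{8}$$

where the superscript names the twin. A strategy *ends by* stage $v$ if $s_{-1}\le v$ and all its steps are below $v$. Its wealth is then $\mathcal F_v$-measurable. A strategy is specified by deterministic indices, and the number $J$ of strategies depends only on $n$ and $r$.

**Lemma 4** (fairness)**.** *Every strategy has expected wealth $1$ under $\pi$.*

*Proof.* We remove the bets one at a time. Call a nonempty plan *free* if every bet at a higher level has its step below the start of this plan's last bet. The highest nonempty plan is free. Take the lowest free plan, say at level $i$, and let its last bet have start $s$ and step $w$. All starts in the level-$(i-1)$ plan are at most $w$, since otherwise that plan would be free.

Every other factor of the wealth is determined by $(\mathcal F_s,H^i_w,R^{i-1})$:

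- Bets and factors (8) at levels above $i$ are $\mathcal F_s$-measurable.
- The other level-$i$ factors have starts at most $s$ and use the history only through $H^i_w$.
- Level-$(i-1)$ factors depend on $R^{i-1}$ and on $X^i$ at stages at most $w$.
- Factors at lower levels are functions of $R^{i-1}$.

By (7), deleting the bet leaves the expectation unchanged. When no bets remain, the factors (8) occupy consecutive time intervals. Each has conditional mean $1$ given the prefix at its start, which completes the proof. □

### B.5 A cheap cut for $\pi$

Set $a=\lfloor(n+c_r)/(\gamma_r-1)\rfloor+1$, $B=a+r+3$ and $\beta=B+2r+1$. Stop at the first stage $v$ at which some strategy ending by $v$ has wealth above $\lambda^{v-\beta}/Y'$. By Lemma 4 and Markov's inequality, this rule has price at most

$$(n+1)J\lambda^\beta Y'. \tag{9}$$

We show that it is a cut. Suppose that some correct candidate is never stopped, and evaluate everything on that candidate. All its values $M_v$ are positive, since its record has positive probability under each $Q$ and includes $Z=1$.

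*Step 1: twins die and win bets.* A *live chain* for twin $(j,s_j)$ is a sequence $0=s_r\le\dots\le s_j<n$ in which twin $(i,s_i)$ is alive at $s_{i-1}$ for every $i>j$. For $v\ge s_j$, complete it by $s_{j-1}=\dots=s_{-1}=v$. By (6) and $\lambda\ge2$, the factors (8) multiply to at least $\lambda^{-2r-1}M^{(j,s_j)}_v/Y'$. Suppose we add admissible plans with steps below $v$ and total gain at least $I$. Since the candidate is not stopped,

$$M^{(j,s_j)}_v\le\lambda^{v-B-I}. \tag{10}$$

With empty plans and $v=n$, this gives $\eta_{n,n}\le\lambda^{-B}<1/2$. Since $Z=1$, we have $\sum_{t\le n}\eta_{t,n}=1$. So the twin dies at some stage $v\le n$. Some $t\in(s_j,v)$ then has $\eta_{t,v}\ge1/(2n)\ge1/\lambda$. The bets on this $t$ at steps $t,\dots,v-1$ have product

$$\eta_{t,v}/\eta_{t,t}\ge\lambda^{t-1}/M_t. \tag{11}$$

Let $D$ and $t_*$ be these values of $v$ and $t$ for the twin $(r,0)$.

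Call a twin *reachable* if it is $(r,0)$ or has a live chain with $s_{r-1}\ge t_*$. For $t_*\le v\le n$, let $u_j(v)$ be the largest gain of a level-$j$ plan with steps in $[t_*,v)$ in which each bet uses a reachable twin that is alive at that step. Each $u_j$ is nondecreasing, and $u_j(t_*)=0$. By (10) and (11), $u_r(D)\ge B-1$.

*Step 2: gains force gains.* Take a live chain with $j<r$ and $s_{r-1}\ge t_*$, and let twin $(j,s_j)$ die at $v$. We claim that

$$u_j(v)-u_j(s_j+1)\ \ge\ B-1+\sum_{i>j}\big(u_i(s_j+1)-u_i(s_{i-1})\big). \tag{12}$$

For $i=j+1,\dots,r$ in turn, replace $s_i$ by the earliest start of a reachable level-$i$ twin that is alive at the new $s_{i-1}$. Such a twin exists because $(i-1,s_{i-1})$ is reachable. No $s_i$ increases, since the old twin either is alive at the new $s_{i-1}$ or starts after it. The right side of (12) therefore does not decrease, and it suffices to treat the new chain.

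Choose $t$ as in (11). For each $i>j$, take a plan attaining $u_i(t)$ and delete its steps before $s_{i-1}$. The remainder has gain at least $u_i(t)-u_i(s_{i-1})$. Each remaining twin starts after $s_{i-1}$ or is alive there, so its start is at least $s_i$. These plans are therefore admissible in (10) at stage $t$.

By (11) and $t\ge s_j+1$, the bets of twin $(j,s_j)$ at steps $t,\dots,v-1$ gain at least the right side of (12). They can be appended to a plan attaining $u_j(s_j+1)$, whose steps and starts are all at most $s_j$. This proves (12).

*Step 3: the total gain is small.* Use the stages $s_{r-1}=\dots=s_{-1}=t_*$, the bets (11) at level $r$, and plans attaining $u_j(n)$ for all $j<r$. This is a strategy. By (6) and (11), its wealth is at least $\lambda^{t_*-2+\sum_{j<r}u_j(n)}/Y'$. Since $t_*\ge1$ and the candidate is not stopped at stage $n$,

$$\sum_{j<r}u_j(n)\le n-\beta+1. \tag{13}$$

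*Step 4: a short saturated word.* Put $z_j=\lfloor u_j\rfloor$ for $j<r$, and $z_r=\min(\lfloor u_r\rfloor,a+1)$. Write $a$ letters $r+1$, followed by segments numbered $w=t_*,\dots,n-1$. Segment $w$ contains $z_j(w+1)-z_j(w)$ letters $j$ for each $j\le r$, in any order. By (13), the word has length at most $2a+n-\beta+2\le n+a$.

Take a route to level $j+1$, where $0\le j\le r$. Put $s_r=0$. For $j\le i<r$, let $s_i$ be the number of the segment containing $p_{i+1}$, or $t_*$ if $p_{i+1}=a$. We prove two statements by downward induction on $j$:

- The sequence $s_r,\dots,s_j$ is a live chain.
- If twin $(j,s_j)$ dies at $v$, then more than $g_{j+1}$ letters $j$ lie after $p_{j+1}$ in segments numbered below $v$.

For $j=r$, these hold because $z_r(D)=a+1$.

Let $j<r$. The route has at most $g_{j+2}$ letters $j+1$ in $(p_{j+2},p_{j+1}]$. By the induction hypothesis, some letter $j+1$ therefore lies after $p_{j+1}$ in a segment before the death of twin $(j+1,s_{j+1})$. That twin is thus alive at $s_j$, and the chain is live.

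Rounding changes each increment by at most one, so

$$g_{j+1}-a=\sum_{i=j+1}^{r}\#_i(p_i,p_{j+1}]\le r+\sum_{i>j}\big(u_i(s_j+1)-u_i(s_{i-1})\big).$$

By (12), segments $s_j+1,\dots,v-1$ contain at least $B-2-r-a+g_{j+1}=g_{j+1}+1$ letters $j$. This completes the induction.

The word is therefore saturated. Lemma 3 gives $\gamma_ra-c_r\le n+a$, contradicting the choice of $a$. So the rule is a cut.

*Step 5: the exponent.* Lemma 1, applied to both policies, and (9) give

$$C_\pi\le e(n+1)J\,(1+\log_2N)\,N^{(a+3r+5)/n}\,C_{\pi'}\qquad\text{for }N\ge(2n)^n .$$

As $n\to\infty$, the exponent $(a+3r+5)/n$ tends to $1/(\gamma_r-1)$. Fix $n$ so that it is within $\varepsilon/2$ of this limit, and absorb the logarithm into $N^{\varepsilon/2}$. For $N<(2n)^n$, use $C_\pi\le N\mu\le NC_{\pi'}$. This proves Theorem 3. □

## C Related Work

**Shared prefixes and identification.** The model, the equal-budget comparison and the single-level criterion come from Anonymous (2027), who also bound single-level coverage from two moments and place multi-level trees outside their theorem. Hou et al. (2025) and Yu et al. (2026) report empirical gains from tree rollouts. Singh & Singh (2026) ask what a fixed number of independent rollouts identifies about pass@$k$. In our setting the number of rollouts is unlimited, and the restriction is the depth of resampling.

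**Nested conditional expectations.** The closest earlier work is the hierarchy of Hoover & Keisler (1984), which builds on Aldous's prediction process. They show that agreement at one rank need not imply agreement at the next. Bonnier et al. (2020) develop the iterated prediction processes that (1) adapts, and Horvath et al. (2023) apply them to optimal stopping. Separating two processes by when information arrives is an idea from this literature. We add the polynomial separation in coverage and an upper bound with the same geometric rate.

Chen & Goldberg (2018) connect optimal stopping to network flows and approximate its value with $k$ levels of nesting. Their error is at most $1/(k+1)$ times the range of the costs. The costs of our cuts range up to $N$ while the least price is at most $1$, so that guarantee gives no bound on $\alpha_r$. We know of no earlier nontrivial bound on these exponents.

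**Trees, local views and betting.** Coverage is the hitting probability of a tree-indexed process. Lyons (1992) relates percolation on trees to capacity by a second-moment argument, the method we use in Theorems 1 and 2. Pemantle & Peres (1994) compare different trees on a common target set, whereas we compare different policies on a common tree. Proving an approximation lower bound from indistinguishable local views is the method of Kuhn et al. (2016) for distributed covering problems. Certifying that an event is rare by the wealth of a fair betting strategy goes back to Ville (1939).
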